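\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\letkp}{\ensuremath{LET_K^+}}
\newcommand{\fde}{\ensuremath{FDE}}
\newcommand{\For}{\mathit{For}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\vT}{\mathsf{T}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vn}{\mathsf{n}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vF}{\mathsf{F}}

\title{Completeness for finite-valued probabilities:\\ An exact criterion for the logics that admit Bayesian updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

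\begin{document}

\maketitle

\begin{abstract}
Borja Mac\'ias, Coniglio and Hern\'andez-Tello proved that finitely many axiom schemas characterize the one-, three- and six-dimensional probability functions of the six-valued logic \letkp. In this paper we determine exactly when such a completeness theorem exists, among all finite matrices of finite signature whose probability functions admit Bayesian updating. For one-dimensional probabilities, this class contains every matrix with a conjunction, a disjunction or a material implication. A finite axiomatization exists if and only if two conditions on ternary terms hold. In that case, linear schemas without side conditions are complete for countably additive models over any set of variables. Otherwise, no axioms involving a bounded number of formulas are complete. For matrices with rational data, both the hypothesis and the criterion are decidable in polynomial time. As a consequence, every finite lattice-based matrix whose designated values form a filter has a completeness theorem, even when the lattice is not distributive and the filter is not prime. In contrast, there is none for the weak Kleene logics, nor for the six-dimensional probabilities of the $\{\land,\lor,\neg\}$-fragment of \letkp.
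\end{abstract}

\section{Introduction}

Since the work of de Finetti and Carnap, a probability on sentences has been understood in two ways: as a function obeying a few axioms, and as an average of valuations. In classical logic the two descriptions agree. For another logic the second description still makes sense, and it is supported by a very general Dutch book argument (Paris~\cite{paris}, K\"uhr and Mundici~\cite{km}). The difficulty lies in finding the axioms.

Paris~\cite{paris} solved this problem for two-valued valuations in which conjunction and disjunction obey their classical clauses. The axioms, also studied by Weatherson~\cite{weatherson}, are normalization, monotonicity under entailment, and additivity:
\begin{equation}\label{eq:add}
p(\varphi)+p(\psi)=p(\varphi\land\psi)+p(\varphi\lor\psi).
\end{equation}
Williams~\cite{williams} discussed the problem for logics whose truth-values carry arbitrary numerical weights, called \emph{cognitive loads}, and Bradley~\cite{bradley} surveyed and extended the known cases. One case left open by Paris and Williams, that of symmetric logic, was settled by Gil Sanchez, Gyenis and Wro\'nski~\cite{ggw1,ggw2}.

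In the paradefinite setting, Klein, Majer and Rafiee Rad~\cite{kmr} axiomatized one- and four-dimensional probabilities over the Belnap--Dunn logic \fde. Recently, Borja Mac\'ias, Coniglio and Hern\'andez-Tello~\cite{bch} carried this programme over to the logic of evidence and truth \letkp\ of Coniglio and Rodrigues~\cite{cr}. Their main theorem~\cite[Section~5]{bch} states that, over a finite set of variables, three finite lists of schemas are sound and complete for the one-, three- and six-dimensional functions induced by twist models. They also show that Jeffrey's update of a model can be computed from the induced function alone.

These results treat one logic at a time, or give sufficient conditions. For a fixed finite set of variables, the probability functions of a finite matrix form a polytope, and so they always have a finite description. The content of a completeness theorem is that \emph{the same} schemas work for any number of variables. To our knowledge, no necessary and sufficient condition for this was known, even for matrices with a conjunction.

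The aim of this paper is to give such a condition for every finite matrix that \emph{admits updating}. This hypothesis means that the result of Bayesian conditioning depends only on the probability function, and not on the model inducing it. We allow vector-valued loads, so the three notions of~\cite{bch} are treated at once. Under this hypothesis, Theorem~\ref{thm:main} establishes the following dichotomy, in terms of two conditions (C1) and (C2) on ternary terms.
\begin{itemize}
\item If (C1) and (C2) hold, then finitely many linear schemas are sound and complete over every set of variables. The schemas do not mention derivability, and the representing measure is countably additive.
\item If one of them fails, then for every $m\geq2$ some function on the formulas in $m$ variables is not a probability function, although it agrees with one on any $m-1$ formulas.
\end{itemize}
For rational loads, the hypothesis and the two conditions can be checked in polynomial time from the truth tables. The positive case contains \letkp, where we obtain other axioms for the same three classes of functions as in~\cite{bch}. It also contains all finite lattice-based matrices with a filter of designated values. Among these are matrices in which~\eqref{eq:add} fails and no disjunction is definable, so that Paris's theorem does not apply.

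The proofs adapt two known ideas. Lemma~\ref{lem:local} is a version for loads of the theorem of Shoesmith and Smiley~\cite{ss} that the multiple-conclusion logic of a finite matrix is finitely axiomatizable. Lemma~\ref{lem:escape} uses the technique of minimal sets and pseudo-meet operations of Hobby and McKenzie~\cite{hm}. Both lemmas are proved in full.

The paper is structured as follows. Sections~\ref{sec:logic} and~\ref{sec:prob} introduce loaded matrices and their probability functions. Section~\ref{sec:cond} characterizes the matrices that admit updating. Section~\ref{sec:index} shows that (C1) and (C2) hold exactly when every assignment can be singled out by a bounded number of formulas. The main theorem is proved in Section~\ref{sec:compl}. Section~\ref{sec:appl} applies it to lattice-based logics and to fragments of \letkp, and shows that its hypothesis cannot be removed. Section~\ref{sec:final} states what remains open.

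\section{The logic \texorpdfstring{\letkp}{LETK+} and loaded matrices}\label{sec:logic}

Throughout, $\Sigma$ is a finite signature and $A$ is a finite $\Sigma$-algebra with $N$ elements. For a non-empty set $V$ of variables, of any cardinality, $\For(V)$ is the algebra of formulas over $V$. We write $\For_m$ when $V=\{x_1,\ldots,x_m\}$. The value of $\varphi$ under an assignment $a\in A^V$ is denoted by $\varphi(a)$. Formulas over the metavariables $y_1,y_2,\ldots$ are called \emph{terms}. A $k$-ary term is one whose metavariables are among $y_1,\ldots,y_k$. A \emph{substitution} $\sigma$ replaces metavariables by formulas.

\begin{definition}\textbf{(Loaded matrix)}
A loaded matrix is a pair $\M=\langle A,\ell\rangle$, where $\ell=(\ell_1,\ldots,\ell_d):A\to[0,1]^d$. The \emph{profile} of $a\in A^V$ is the function $\varphi\mapsto\ell(\varphi(a))$ on $\For(V)$.
\end{definition}

A logical matrix $\langle A,D\rangle$ is regarded as the loaded matrix in which $d=1$ and $\ell$ is the characteristic function of $D$. A binary term is a \emph{conjunction} for it if its value is designated exactly when both arguments are. It is a \emph{disjunction} if its value is designated exactly when at least one argument is.

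\begin{example}\label{ex:six}\textbf{[The matrix of \letkp]}
The algebra $\mathbf 6$ of~\cite{cr,bch} has the lattice operations $\land,\lor$ of the order $\vF<\vf<\vb,\vn<\vt<\vT$, in which $\vb$ and $\vn$ are incomparable. The designated set is $D_6=\{\vT,\vt,\vb\}$. Negation exchanges $\vT$ with $\vF$ and $\vt$ with $\vf$, and it fixes $\vb$ and $\vn$. The other operations are
\[
{\circ}z=\begin{cases}\vT&\text{if }z\in\{\vT,\vF\},\\ \vF&\text{otherwise,}\end{cases}
\qquad\qquad
z\to z'=\begin{cases}z'&\text{if }z\in D_6,\\ \vT&\text{if }z=\vF\text{ or }z'=\vT,\\ \vt&\text{otherwise.}\end{cases}
\]
Three loads are used in~\cite{bch}. The first, $\ell^1$, is the characteristic function of $D_6$. The second is $\ell^3(z)=(\ell^1(z),\ell^1(\neg z),\ell^1({\circ}z))$. The third, $\ell^6$, sends the six values to the six unit vectors of $\mathbb R^6$. Both $\ell^3$ and $\ell^6$ are injective.

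The set $\mathbf 4=\{\vt,\vb,\vn,\vf\}$, with $\land,\lor,\neg$, is the algebra of \fde. Its operations are monotone in the \emph{information order} $\vn\sqsubseteq\vt,\vf\sqsubseteq\vb$.
\end{example}

\section{Probability functions over a loaded matrix}\label{sec:prob}

\subsection{Syntactical definition}

\begin{definition}\textbf{(Linear schema)}
A linear schema is an expression $r_0+\sum_{j=1}^k r_j\,p_{i_j}(t_j)\geq0$, where the $r_j$ are real numbers, $1\leq i_j\leq d$, and the $t_j$ are terms. A function $p=(p_1,\ldots,p_d):\For(V)\to\mathbb R^d$ satisfies it if $r_0+\sum_j r_j\,p_{i_j}(\sigma t_j)\geq0$ for every substitution $\sigma$. An equation counts as two schemas.
\end{definition}

\subsection{Semantical definition}

\begin{definition}\textbf{(Models, regions and induced functions)}
A probability model for $\M$ over $V$ is a countably additive probability measure $\mu$ on the product $\sigma$-algebra of $A^V$. The function induced by $\mu$ is
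\[
p_\mu(\varphi)=\int\ell(\varphi(a))\,d\mu(a).
\]
The induced functions are the \emph{probability functions} of $\M$. The \emph{regions} of $\varphi$ are the sets $|\varphi|^\gamma=\{a\in A^V:\ell(\varphi(a))=\gamma\}$, for $\gamma\in\ell(A)$.
\end{definition}

We use the notation $p_\nu$ for finitely supported signed measures $\nu$ as well, and $\delta_a$ is the unit mass at $a$.

In a twist probability model of~\cite{bch}, each state $x$ determines a valuation $v_x$ in $\mathbf 6$. The image of the measure under $x\mapsto v_x$ is a model in our sense. Conversely, $\mathbf 6^V$ is the set of states of the canonical twist model built in~\cite[Section~5]{bch}. Thus, for finite $V$, the loads $\ell^1,\ell^3,\ell^6$ give precisely the three kinds of induced functions of that paper.

\begin{definition}\textbf{(Finite axiomatizability and $k$-coherence)}
We say that $\M$ has \emph{finitely axiomatizable probabilities} if there is a finite set of linear schemas such that, for every $V$, the functions $\For(V)\to\mathbb R^d$ satisfying it are exactly the probability functions. A function $p:\For(V)\to\mathbb R^d$ is \emph{$k$-coherent} if on each set of at most $k$ formulas it agrees with some probability function.
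\end{definition}

\begin{obs}\label{obs:coh}
Suppose that each instance of a sound system of axioms constrains the values of at most $k$ formulas. Then every $k$-coherent function satisfies the system. This holds even if the axioms are non-linear, infinite in number, or subject to side conditions such as $\varphi\vdash\psi$. For the three systems of~\cite{bch} one can take $k=4$. Hence, if for every $k$ there is a $k$-coherent function that is not a probability function, no system of this kind is complete.
\end{obs}

\section{Conditional Probabilities}\label{sec:cond}

\begin{definition}\textbf{(Admitting updating)}
$\M$ admits updating if the following holds for every $V$. Whenever $p_\mu=p_{\mu'}$ and a region $Y$ has positive measure under both $\mu$ and $\mu'$, the conditional measures $\mu(\cdot\mid Y)$ and $\mu'(\cdot\mid Y)$ induce the same function.
\end{definition}

A Jeffrey update over the regions of a formula is a convex combination of such conditional measures. So this is exactly the condition under which the semantic updates of~\cite[Section~6]{bch} can have syntactic counterparts.

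Let $W_V$ be the real vector space of functions on $A^V$ spanned by the constant $1$ and the functions $a\mapsto\ell_i(\varphi(a))$. We write $W_m$ when $V=\{x_1,\ldots,x_m\}$. Two measures of total mass $1$, signed or not, induce the same function if and only if they give the same integral to each member of $W_V$.

\begin{proposition}\label{prop:upd}
The following are equivalent:
\begin{enumerate}
\item $\M$ admits updating.
\item For all $i,j\leq d$, the function $(a_1,a_2)\mapsto\ell_i(a_1)\ell_j(a_2)$ belongs to $W_2$.
\item Every $W_V$ is closed under products.
\item Models inducing the same function agree on the $\sigma$-algebra generated by the regions.
\end{enumerate}
In this case, $W_V$ contains the characteristic function of every finite intersection of regions.
\end{proposition}

\begin{proof}
Item 2 gives item 3 by substitution. Assume item 3. As $\ell(A)$ is finite, the characteristic function of $|\varphi|^\gamma$ is a polynomial in the functions $\ell_i(\varphi(\cdot))$, and the last claim follows. Finite intersections of regions form a $\pi$-system, so item 4 holds. Item 4 clearly implies item 1.

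Assume item 1. Item 2 is trivial if $\ell$ is constant, so suppose it is not. Let $\nu$ be a signed measure on $A^2$ annihilating $W_2$, and let $Y=|x_1|^\gamma$. If $\mu$ is a model with full support and $\varepsilon>0$ is small, then $\mu+\varepsilon\nu$ is a model with full support that also induces $p_\mu$. Equating the two updated values of $x_2$, we obtain
\[
\int_Y\ell(a_2)\,d\nu=\nu(Y)\;p_{\mu(\cdot\mid Y)}(x_2).
\]
The last factor takes more than one value as $\mu$ ranges over the product measures with full support. Hence $\nu(Y)=0$, and the integral vanishes. The function $\ell_i(a_1)$ is a linear combination of characteristic functions of such regions $Y$. So $\nu$ annihilates $\ell_i(a_1)\ell_j(a_2)$, and item 2 follows by finite-dimensional duality.
\end{proof}

\begin{obs}\label{obs:conj}
A logical matrix admits updating whenever, for some binary term $t$, the number $\ell(t(z,z'))$ is a Boolean function of $\ell(z)$ and $\ell(z')$ that depends on both. Indeed, the multilinear polynomial of such a Boolean function has a non-zero coefficient at $\ell(z)\ell(z')$, so item 2 holds. This covers conjunction, disjunction, material implication and equivalence.
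\end{obs}

\section{Isolating assignments}\label{sec:index}

The completeness proof in~\cite{bch} associates with each assignment one clause that is true only there. We now study a general form of this property. In this section $\M$ is an arbitrary loaded matrix.

\begin{definition}\textbf{(Index)}
A formula $\varphi$ \emph{separates} $a$ from $b$ if $\ell(\varphi(a))\neq\ell(\varphi(b))$. A set $\Phi\subseteq\For_m$ \emph{isolates} $a\in A^m$ if every $b\in A^m$ whose profile differs from that of $a$ is separated from $a$ by a member of $\Phi$. Let $\iota_m$ be the least $k$ such that each $a\in A^m$ is isolated by at most $k$ formulas. The index of $\M$ is $\iota(\M)=\sup_m\iota_m$.
\end{definition}

Each $\iota_m$ is finite because $A^m$ is finite.

\begin{lemma}\label{lem:gap}
If $\iota(\M)$ is infinite, then $\iota_m\geq m$ for every $m\geq1$.
\end{lemma}

\begin{proof}
Suppose that $\iota_m<m$. Let $a$ be an assignment on any finite set of variables, and let $\Phi$ be a smallest set isolating it. Assume that $\Phi$ has distinct members $\varphi_1,\ldots,\varphi_m$. Choose fewer than $m$ formulas $\psi_j\in\For_m$ isolating $(\varphi_1(a),\ldots,\varphi_m(a))$. If some $\varphi_i$ separates $a$ from $b$, then $(\varphi_1(b),\ldots,\varphi_m(b))$ has a different profile from this tuple. Hence some $\psi_j(\varphi_1,\ldots,\varphi_m)$ separates $a$ from $b$. These formulas can therefore replace $\varphi_1,\ldots,\varphi_m$ in $\Phi$, against minimality. So $\iota(\M)<m$.
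\end{proof}

\begin{definition}\label{def:C}\textbf{(The conditions (C1) and (C2))}
Each of the following is required for all $s,c,u,u'\in A$ with $\ell(s)\neq\ell(c)$. The terms may depend on these elements.
\begin{description}
\item[(C1)] There is a ternary term $f$ with $f(u,c,u)=f(u,u,c)=f(u,c,c)$ and $\ell(f(u,c,c))\neq\ell(f(s,s,s))$.
\item[(C2)] There is a ternary term $g$ with $g(u,u',u)=g(u,u',u')$ and $\ell(g(u,u',c))\neq\ell(g(s,s,s))$.
\end{description}
\end{definition}

Informally, (C1) provides a disjunction that detects $c$ against the background value $u$. Condition (C2) allows two background values to be merged while $c$ remains detectable.

\begin{lemma}\label{lem:nec}
If $\iota(\M)$ is finite, then (C1) and (C2) hold.
\end{lemma}

\begin{proof}
Fix $s,c,u,u'$ as in Definition~\ref{def:C}, and let $k=\iota(\M)$. Take $m$ large, and let $\varphi_1,\ldots,\varphi_k$ isolate $a=(s,\ldots,s)\in A^m$. Every $b\in A^m$ having $c$ as an entry is separated from $a$ by a variable, and hence by some $\varphi_h$.

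For $0\leq i<j\leq m$, let $b^{ij}$ have $c$ in the positions of the interval $(i,j]$, and $u$ elsewhere. Colour the pair $\{i,j\}$ with $(\varphi_1(b^{ij}),\ldots,\varphi_k(b^{ij}))\in A^k$. The number of colours does not depend on $m$, so Ramsey's theorem gives a monochromatic triple $i<j<l$. Let $\varphi_h$ separate $a$ from $b^{il}$. In $\varphi_h$, replace the variables in $(i,j]$ by $y_2$, those in $(j,l]$ by $y_3$, and the others by $y_1$. The resulting term satisfies (C1).

For $0\leq i\leq m$, let $b^i$ have $u'$ in the first $i$ positions, and $u$ elsewhere. If $m\geq N^k$, there are $i<j$ with $\varphi_h(b^i)=\varphi_h(b^j)$ for all $h$. Obtain $g_h$ from $\varphi_h$ by replacing the first $i$ variables by $y_2$, those in $(i,j]$ by $y_3$, and the others by $y_1$. Then $g_h(u,u',u)=g_h(u,u',u')$ for all $h$. The values $g_h(u,u',c)$ are those of the $\varphi_h$ at one tuple containing $c$. So some $g_h$ satisfies (C2).
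\end{proof}

For the converse we work in the algebra $A^2$. A pair $(s,c)$ is \emph{split} if $\ell(s)\neq\ell(c)$. For a subalgebra $R$ of $A^2$, an \emph{$R$-polynomial} is an operation on $A^2$ obtained from a term by fixing some arguments at elements of $R$. Such operations are closed under composition and preserve $R$. The first entry of their value depends only on the first entries of their arguments.

\begin{lemma}\label{lem:escape}
Assume (C1) and (C2). Let $R$ be a subalgebra of $A^2$ with no split pair, and let $\gamma_0=(s_0,c_0)$ be split. Suppose that $R$ meets $\{s_0\}\times A$. Then for every $m\geq1$ there is an $R$-polynomial $q$ such that $q(\beta_1,\ldots,\beta_m)\notin R$ whenever all the $\beta_i$ lie in $\{s_0\}\times A$ and at least one of them equals $\gamma_0$.
\end{lemma}

\begin{proof}
Say that $\beta'$ is \emph{reachable} from $\beta$ if some unary $R$-polynomial sends $\beta$ to $\beta'$. This relation is reflexive and transitive. Among the split pairs reachable from $\gamma_0$, choose one, $\gamma=h_0(\gamma_0)=(s,c)$, from which the fewest split pairs are reachable. Then
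\begin{equation}\label{eq:back}
\gamma\text{ is reachable from every split pair that is reachable from }\gamma.
\end{equation}
Put $B=\{s\}\times A$. The $R$-polynomial $h_0$ maps $\{s_0\}\times A$ into $B$, and so $B$ meets $R$.

Let $H$ be the set of unary $R$-polynomials that fix $\gamma$. Each of them maps $B$ into $B$. Choose $e\in H$ for which $U=e(B)$ is as small as possible. Then $\gamma\in U$, and $U$ meets $R$. For $h\in H$ we have $he\in H$, and hence $|h(U)|\geq|U|$. That is,
\begin{equation}\label{eq:inj}
\text{every member of }H\text{ is injective on }U.
\end{equation}

We first show that $U\cap R$ has only one element. Let $(s,u),(s,u')\in U\cap R$, and take $g$ as in (C2). The $R$-polynomial $\beta\mapsto g((s,u),(s,u'),\beta)$ identifies these two pairs and sends $\gamma$ to a split pair. By~\eqref{eq:back}, composing it with a suitable $R$-polynomial gives a member of $H$. Then $u=u'$ by~\eqref{eq:inj}. Write $U\cap R=\{o\}$, with $o=(s,u)$. Note that $o\neq\gamma$, since $R$ has no split pair.

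Now take $f$ as in (C1). The pairs $f(o,\gamma,o)$, $f(o,o,\gamma)$ and $f(o,\gamma,\gamma)$ are equal and split. By~\eqref{eq:back}, some unary $R$-polynomial $h$ sends this pair to $\gamma$. Define $\alpha\cdot\beta=e(h(f(o,\alpha,\beta)))$. This operation maps $B\times B$ into $U$, and
\[
\gamma\cdot o=o\cdot\gamma=\gamma\cdot\gamma=\gamma,\qquad o\cdot o=o.
\]
The last equality holds because $o\cdot o\in U\cap R$.

Let $\alpha*\beta$ be the result of applying the map $\xi\mapsto\alpha\cdot\xi$ to $\beta$ exactly $N!$ times. Then $*$ is an $R$-polynomial that preserves $U$ and has the same table on $\{o,\gamma\}$. The $N!$-th power of a self-map of a set with at most $N$ elements is idempotent. Hence $\alpha*(\alpha*\beta)=\alpha*\beta$ on $U$.

The maps $\xi\mapsto\xi*o$ and $\xi\mapsto o*\xi$ belong to $H$ and fix $o$. Suppose that $\alpha,\beta\in U$ and $\alpha*\beta=o$. Then
\[
\alpha*o=\alpha*(\alpha*\beta)=\alpha*\beta=o,
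\]
so $\alpha=o$ by~\eqref{eq:inj}. Thus $o*\beta=o$, and $\beta=o$ by~\eqref{eq:inj} again. Consequently, a $*$-product of elements of $U$ lies in $R$ only if all its factors equal $o$. It suffices to let $q(\beta_1,\ldots,\beta_m)$ be the $*$-product of $e(h_0(\beta_1)),\ldots,e(h_0(\beta_m))$, with any bracketing.
\end{proof}

\begin{proposition}\label{prop:index}
The index of $\M$ is finite if and only if (C1) and (C2) hold. In that case $\iota(\M)\leq N^{N^2+2}$.
\end{proposition}

\begin{proof}
One direction is Lemma~\ref{lem:nec}. Assume (C1) and (C2). Fix $m\geq 1$ and a split pair $(s,c)$, and let $a=(s,\ldots,s)\in A^m$. We construct a set $\Psi^m_{s,c}\subseteq\For_m$ of at most $N^{N^2}$ formulas, such that every $b\in A^m$ having $c$ as an entry is separated from $a$ by one of them.

Given such a $b$, write $\varphi[b]=(\varphi(a),\varphi(b))$. This is the value of $\varphi$ in $A^2$ at $((s,b_1),\ldots,(s,b_m))$. Start with $\theta_1=x_1$. Once $\theta_1,\ldots,\theta_j$ are defined, let $R_j$ be the subalgebra generated by $\theta_1[b],\ldots,\theta_j[b]$. Each of its elements is $\varphi[b]$ for some formula $\varphi$ built from $\theta_1,\ldots,\theta_j$.
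\begin{itemize}
\item If $R_j$ contains a split pair, stop and output such a formula for that pair. It separates $a$ from $b$.
\item Otherwise, apply Lemma~\ref{lem:escape} to $R_j$ and $(s,c)$. In the term defining $q$, put $x_1,\ldots,x_m$ for the arguments, and replace each parameter from $R_j$ by a formula representing it. This gives $\theta_{j+1}\in\For_m$ with $\theta_{j+1}[b]\notin R_j$.
\end{itemize}
The pairs $\theta_j[b]$ are distinct, so the procedure stops with $j\leq N^2$. The choices at stage $j$ can be made to depend only on the values $\theta_1(b),\ldots,\theta_j(b)$. The procedure is then a decision tree of depth at most $N^2$, with at most $N$ branches at each node. Let $\Psi^m_{s,c}$ be the set of outputs at its leaves.

Now let $a$ be any assignment on finitely many variables, and let $\Phi$ be a finite set isolating it. For each split pair $(s,c)$, list the members $\varphi_1,\ldots,\varphi_m$ of $\Phi$ that take the value $s$ at $a$. If there are any, substitute them for the variables in $\Psi^m_{s,c}$. Altogether this produces at most $N^2\cdot N^{N^2}$ formulas. If $b$ has a profile different from that of $a$, then $(\varphi(a),\varphi(b))$ is a split pair $(s,c)$ for some $\varphi\in\Phi$. One of the formulas produced for this pair separates $a$ from $b$.
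\end{proof}

\section{Completeness}\label{sec:compl}

The axioms will be of two kinds. A finite set of equations forces $p$ to extend to a linear functional on $W_V$. Such a set exists whenever $\M$ admits updating. A finite set of inequalities then makes the functional positive, and it is here that the index is needed. We begin by recognizing the profiles with a single finite test.

\begin{lemma}\label{lem:local}
For every $\M$ one can compute a number $K$ and a finite set $T$ of $K$-ary terms with the following property. Let $Z=\{(\ell(t(c)))_{t\in T}:c\in A^K\}$. For every $V$, a function $g:\For(V)\to\mathbb R^d$ is a profile if and only if $(g(\sigma t))_{t\in T}\in Z$ for all substitutions $\sigma$.
\end{lemma}

\begin{proof}
Let $r$ bound the arities in $\Sigma$. Put $K=(N+1)+(N+1)^2Nr$ and $L=N^{1+N^N}$, and let $T$ consist of the $K$-ary terms of depth at most $L$. Every profile passes the test. Suppose conversely that $g$ passes it.

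A \emph{one-step context} is a map $\varphi\mapsto\#(\chi_1,\ldots,\varphi,\ldots,\chi_n)$, with $\#\in\Sigma$ and fixed side formulas. Write $\varphi\approx_j\psi$ if $g(\tau\varphi)=g(\tau\psi)$ for every composition $\tau$ of at most $j$ one-step contexts, the identity included. These are equivalence relations, and $\approx_{j+1}$ refines $\approx_j$.

We claim that $\approx_N$ has at most $N$ classes. Otherwise, choose $N+1$ inequivalent formulas and, for each two of them, a composition that distinguishes them. Use distinct metavariables for these formulas and for all the side formulas. At most $K$ are needed. The resulting terms have depth at most $N\leq L$, so the test gives $c\in A^K$ reproducing the values of $g$ on their instances. Two of the $N+1$ metavariables receive the same value under $c$. The corresponding composition cannot then distinguish the two formulas, a contradiction.

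It follows that $\approx_j$ and $\approx_{j+1}$ coincide for some $j<N$. Call this relation $\approx$. It is preserved by one-step contexts, and so it is a congruence. Moreover, $g$ is constant on its classes. Let $\vec\psi=(\psi_1,\ldots,\psi_n)$, with $n\leq N$, be a list of representatives.

The \emph{record} of an $n$-ary term $t$ consists of the class of $t(\vec\psi)$ and the operation $A^n\to A$ defined by $t$. There are at most $L$ records. The record of a compound term is determined by its main connective and the records of its immediate subterms. Hence, once an increase in depth yields no new record, no later increase does. So every record is that of a term of depth at most $L$.

The test gives $\vec c\in A^n$ such that $g(t(\vec\psi))=\ell(t(\vec c))$ for all $n$-ary $t\in T$. Both sides depend only on the record of $t$, so the equality holds for all $n$-ary terms. For $x\in V$, put $a(x)=c_i$ when $x\approx\psi_i$. Given $\varphi$, obtain $t$ by replacing each such $x$ with $y_i$. Then $\varphi\approx t(\vec\psi)$ and $\varphi(a)=t(\vec c)$. Therefore $g(\varphi)=\ell(\varphi(a))$.
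\end{proof}

Assume now that $\M$ admits updating. Let $E_V$ be the real vector space whose basis consists of a symbol $1$ and symbols $[\varphi]_i$, for $\varphi\in\For(V)$ and $i\leq d$. Let $E$ be the same space built from terms. By Proposition~\ref{prop:upd} we can fix, for each $i,j\leq d$, an identity
\[
\ell_i(z)\,\ell_j(z')=r_0+\sum_h r_h\,\ell_{i_h}(t_h(z,z'))\qquad(z,z'\in A),
\]
whose data depend on $i$ and $j$. Define a bilinear product on $E_V$, and likewise on $E$, by taking $1$ as the unit and setting
\[
[\varphi]_i\star[\psi]_j=r_0\,1+\sum_h r_h\,[t_h(\varphi,\psi)]_{i_h}.
\]
This product need not be commutative or associative. Each substitution induces a linear map $E\to E_V$ that preserves it. Let $\ev:E_V\to W_V$ be the linear surjection sending $1$ to $1$ and $[\varphi]_i$ to $\ell_i(\varphi(\cdot))$. It carries $\star$ to the pointwise product.

A function $p:\For(V)\to\mathbb R^d$ determines a linear functional $P$ on $E_V$, given by $P(1)=1$ and $P([\varphi]_i)=p_i(\varphi)$. For $\xi\in E$, the requirement that $P(\sigma\xi)\geq0$ for all $\sigma$ is a linear schema. We write it as $P(\xi)\geq0$, and similarly for equations.

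With $T$ and $Z$ as in Lemma~\ref{lem:local}, consider the following real polynomials in indeterminates $X_{t,i}$:
\[
G_i=\prod_{r\in\ell_i(A)}(X_{y_1,i}-r)\quad(1\leq i\leq d),
\qquad\qquad
G_0=\prod_{z\in Z}\ \sum_{t\in T,\ i\leq d}(X_{t,i}-z_{t,i})^2.
\]
Each $G_i$, for $0\leq i\leq d$, yields an element $G_i^\star\in E$. To obtain it, expand $G_i$ into monomials, replace each $X_{t,j}$ by $[t]_j$, and multiply with $\star$ in some fixed order and bracketing.

\begin{definition}\textbf{(The equations (Eq))}
Let $\Xi\subseteq E$ be the finite set consisting of $G_0^\star,\ldots,G_d^\star$ and, for $i,j,h\leq d$, the elements
\[
[y_1]_i\star[y_2]_j-[y_2]_j\star[y_1]_i,
\qquad
([y_1]_i\star[y_2]_j)\star[y_3]_h-[y_1]_i\star([y_2]_j\star[y_3]_h).
\]
The set (Eq) consists of the equations $P(\xi)=0$ and $P(\xi\star[y]_i)=0$, where $\xi\in\Xi$, $i\leq d$, and $y$ is a fixed metavariable not occurring in $\Xi$.
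\end{definition}

\begin{lemma}\label{lem:eq}
Suppose that $\M$ admits updating. A function $p:\For(V)\to\mathbb R^d$ satisfies (Eq) if and only if $P=\Lambda\circ\ev$ for some linear functional $\Lambda$ on $W_V$.
\end{lemma}

\begin{proof}
Every instance of an element of $\Xi$ lies in the kernel of $\ev$, and this kernel is an ideal. This proves the `if' part.

Conversely, assume (Eq), and let
\[
J=\{\xi\in E_V:P(\xi\star\eta)=0\text{ for all }\eta\in E_V\}.
\]
Taking $\eta=1$ shows that $P$ vanishes on $J$. By (Eq), $J$ contains every instance of an element of $\Xi$. By multilinearity, it therefore contains all commutators and all associators of $E_V$; those with $1$ as an argument are zero. If $\xi\in J$, then $P((\xi\star\eta)\star\zeta)=P(\xi\star(\eta\star\zeta))=0$ for all $\zeta$. So $\xi\star\eta\in J$, and hence also $\eta\star\xi\in J$. Thus $J$ is an ideal, and $E_V/J$ is a commutative and associative algebra with unit.

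Let $S$ be the real polynomial ring in indeterminates $X_{\varphi,i}$, for $\varphi\in\For(V)$ and $i\leq d$. Let $\pi:S\to E_V/J$ be the homomorphism sending $X_{\varphi,i}$ to the class of $[\varphi]_i$. Its kernel contains all the instances $\sigma G_0,\ldots,\sigma G_d$, where $\sigma$ renames $X_{t,i}$ as $X_{\sigma t,i}$.

We claim that $\pi(G)=0$ for every $G\in S$ that vanishes on all profiles. Consider the compact space
\[
\Omega=\bigl(\ell_1(A)\times\cdots\times\ell_d(A)\bigr)^{\For(V)}.
\]
By Lagrange interpolation, the quotient of $S$ by the instances of $G_1,\ldots,G_d$ is the algebra of functions on $\Omega$ that depend on finitely many coordinates. By Lemma~\ref{lem:local}, the common zeros in $\Omega$ of the non-negative functions $\sigma G_0$ are exactly the profiles. So the compact set $\{G\neq0\}$ is covered by finitely many open sets $\{\sigma_jG_0>0\}$. In this algebra of functions, $G$ is then a multiple of $\sum_j\sigma_jG_0$. This proves the claim.

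Finally, let $\ev(\xi)=0$. Read $\xi$ as a polynomial of degree at most one in $S$. It vanishes on all profiles, and $\pi$ sends it to the class of $\xi$. By the claim, $\xi\in J$, and so $P(\xi)=0$. Hence $P$ factors through $\ev$.
\end{proof}

For a finite non-empty $V_0\subseteq V$, partition $A^V$ according to the restriction of the profile to $\For(V_0)$. We call the finitely many blocks \emph{$V_0$-cells}. If $\Phi$ isolates the restriction of $a$ to $V_0$, then the cell of $a$ is
\begin{equation}\label{eq:cell}
\bigcap_{\varphi\in\Phi}|\varphi|^{\ell(\varphi(a))}.
\end{equation}
In particular, the characteristic function $\mathbf 1_Y$ of a cell $Y$ lies in $W_V$.

\begin{lemma}\label{lem:measure}
Suppose that $\M$ admits updating and $p$ satisfies (Eq). Let $\Lambda$ be as in Lemma~\ref{lem:eq}. If $\Lambda(\mathbf 1_Y)\geq0$ for every cell $Y$, then $p$ is a probability function.
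\end{lemma}

\begin{proof}
Fix $V_0$. Choose a point in each $V_0$-cell $Y$, and give it the mass $\Lambda(\mathbf 1_Y)$. These masses are non-negative, and their sum is $\Lambda(1)=1$. For $\varphi\in\For(V_0)$, the function $\ell_i(\varphi(\cdot))$ is constant on each $V_0$-cell. Its integral is therefore $\Lambda(\ell_i(\varphi(\cdot)))=p_i(\varphi)$.

Let $\mathcal C$ be the algebra of subsets of $A^V$ that depend on finitely many coordinates. The finitely additive probabilities on $\mathcal C$ form a compact subset of $[0,1]^{\mathcal C}$. Those that reproduce $p$ on $\For(V_0)$ form a closed subset, which we have just shown to be non-empty. These subsets decrease as $V_0$ grows, so they have a common member. The sets in $\mathcal C$ are compact and open, and hence this member is countably additive on $\mathcal C$. By Carath\'eodory's theorem it extends to a model, which induces $p$.
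\end{proof}

\begin{proposition}\label{prop:pos}
If $\M$ admits updating and has finite index, then it has finitely axiomatizable probabilities.
\end{proposition}

\begin{proof}
Take $k\geq\max(1,\iota(\M))$. For each $\vec\gamma\in\ell(A)^k$, use Proposition~\ref{prop:upd} to choose $\xi_{\vec\gamma}\in E$ that evaluates to the characteristic function of $|y_1|^{\gamma_1}\cap\cdots\cap|y_k|^{\gamma_k}$. Add to (Eq) the finitely many schemas $P(\xi_{\vec\gamma})\geq0$.

A probability function satisfies all these schemas, with integration as $\Lambda$. Conversely, the schemas say that $\Lambda$ exists and is non-negative on the characteristic function of every intersection of $k$ regions. By~\eqref{eq:cell}, every cell is such an intersection, repetitions being allowed. Now apply Lemma~\ref{lem:measure}.
\end{proof}

\begin{proposition}\label{prop:neg}
If $\M$ admits updating and $\iota_m>k\geq1$, then some $k$-coherent function on $\For_m$ is not a probability function.
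\end{proposition}

\begin{proof}
Choose $a\in A^m$ that is not isolated by any $k$ formulas. Let $a^1,\ldots,a^n$ represent the profiles other than that of $a$, so that $n\geq1$. Consider the signed measure of total mass one
\begin{equation}\label{eq:nu}
\nu=\frac{2\delta_{a^1}+\cdots+2\delta_{a^n}-\delta_a}{2n-1}.
\end{equation}
Given at most $k$ formulas, there is some $a^j$ that none of them separates from $a$. Replacing $\delta_a$ by $\delta_{a^j}$ in~\eqref{eq:nu} gives a model whose induced function agrees with $p_\nu$ on those formulas. So $p_\nu$ is $k$-coherent. However, the characteristic function of the cell of $a$ lies in $W_m$ and has a negative integral under $\nu$. Hence no model induces $p_\nu$.
\end{proof}

\begin{lemma}\label{lem:ptime}
Given the truth tables of $A$ and a rational load $\ell$, one can decide in polynomial time whether (C1) and (C2) hold, and whether $\M$ admits updating.
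\end{lemma}

\begin{proof}
We may assume $N\geq2$. The table of an $r$-ary connective has $N^r$ entries, so $N^{O(r)}$ is polynomial in the size of the input.

An instance of (C1) says that the subalgebra of $A^4$ generated by $(s,u,u,u)$, $(s,c,u,c)$ and $(s,u,c,c)$ contains a tuple $(s',c',c',c')$ with $(s',c')$ split. An instance of (C2) says that the subalgebra generated by $(s,u,u,u)$, $(s,u',u',u')$ and $(s,u,u',c)$ contains a tuple $(s',z,z,c')$ with $(s',c')$ split. There are at most $N^4$ instances of each condition, and each subalgebra is computed in polynomial time.

Next, encode a binary term $t$ by the vector $v_t\in\{0,1\}^{A^2\times A}$, where $v_t(a,z)=1$ if and only if $t(a)=z$. Then
\[
v_{\#(t_1,\ldots,t_r)}(a,z)=\sum_{\#(z_1,\ldots,z_r)=z}\ \prod_{i=1}^r v_{t_i}(a,z_i),
\]
which is multilinear in $v_{t_1},\ldots,v_{t_r}$. Start with the list $v_{y_1},v_{y_2}$. As long as some connective, applied to members of the list, gives a vector outside their span, append that vector. This happens at most $N^3$ times, and each search takes polynomial time. By multilinearity and induction on terms, the final list spans all the $v_t$. The function $\ell_i(t(\cdot))$ is a linear image of $v_t$, so we obtain a spanning set for $W_2$. Item 2 of Proposition~\ref{prop:upd} is then decided by Gaussian elimination.
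\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\M$ be a finite loaded matrix of finite signature that admits updating. The following are equivalent:
\begin{enumerate}
\item $\M$ has finitely axiomatizable probabilities.
\item There is $k$ such that, over every finite $V$, each $k$-coherent function is a probability function.
\item The index of $\M$ is finite.
\item $\M$ satisfies (C1) and (C2).
\end{enumerate}
If these conditions hold, then over any set $V$ each function satisfying the axioms is induced by a countably additive model. This model is unique on the $\sigma$-algebra generated by the regions. If they fail, then for every $m\geq2$ there is an $(m-1)$-coherent function on $\For_m$ that is not a probability function.

For rational loads, the hypothesis and the conditions are decidable in polynomial time, and a finite axiomatization can be computed whenever one exists.
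\end{theorem}

\begin{proof}
Item 1 implies item 2 by Observation~\ref{obs:coh}. Item 2 implies item 3 by Proposition~\ref{prop:neg}, and item 3 implies item 1 by Proposition~\ref{prop:pos}. Items 3 and 4 are equivalent by Proposition~\ref{prop:index}. Uniqueness comes from Proposition~\ref{prop:upd}. The statement on failure follows from Lemma~\ref{lem:gap} and Proposition~\ref{prop:neg}. Decidability is Lemma~\ref{lem:ptime}. For rational loads, the schemas of Proposition~\ref{prop:pos} are obtained effectively, with $k=N^{N^2+2}$.
\end{proof}

The next two examples show that each of (C1) and (C2) can be the obstruction.

\begin{example}\textbf{[Weak Kleene logics]}
Let $A=\{0,e,1\}$. The connectives $\land,\lor,\neg$ are classical on $\{0,1\}$, and take the value $e$ whenever an argument is $e$. For $D=\{1\}$, the connective $\land$ is a conjunction. For $D=\{1,e\}$, the connective $\lor$ is a disjunction. So both matrices admit updating.

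Take $s=u=e$, and let $c$ be the classical value with $\ell(c)\neq\ell(e)$. The inequality $f(e,c,e)\neq e$ forces $f$ to contain only $y_2$, while $f(e,e,c)\neq e$ forces it to contain only $y_3$. Thus (C1) fails, and neither matrix has finitely axiomatizable probabilities.
\end{example}

\begin{example}\textbf{[Condition (C2) is needed]}
Let $A$ be the chain $0<1<2$ with $\min$, $\max$, and a third binary operation that returns the common value of its arguments if they are equal, and $0$ otherwise. For $D=\{1\}$ the third operation is a conjunction. Condition (C1) holds, with $f=\max(y_2,y_3)$ if $c\geq u$, and $f=\min(y_2,y_3)$ otherwise.

For every ternary $g$ we have $g(0,0,0)=0$. Moreover, the triple $(g(0,2,0),g(0,2,1),g(0,2,2))$ lies in the subalgebra $\{000,002,012,022,222\}$ of $A^3$. So (C2) fails for $s=u=0$, $u'=2$ and $c=1$.
\end{example}

\section{Lattice-based logics and fragments of \texorpdfstring{\letkp}{LETK+}}\label{sec:appl}

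\subsection{Lattice-based matrices}

We call $A$ \emph{lattice-based} if two of its term operations, $\land$ and $\lor$, make it a lattice. The remaining connectives are arbitrary.

\begin{lemma}\label{lem:convex}
Suppose that $A$ is lattice-based and each set $\ell^{-1}(\gamma)$ is order-convex. Then $\iota(\M)\leq2N$. This applies, in particular, if $\ell$ is monotone or injective.
\end{lemma}

\begin{proof}
Let $\Phi$ be a finite set isolating $a$. Group its members according to their value at $a$, and replace each group by its meet and its join. For the group with value $s$, both new formulas have value $s$ at $a$. If both have load $\ell(s)$ at $b$, then by convexity so does every member of the group.
\end{proof}

For instance, symmetric logic is the strong Kleene algebra on $\{0,\frac12,1\}$ with $\ell(z)=z$. If $\chi$ is the characteristic function of $\{1\}$, then $\chi(z)=\ell(z)-\ell(z\land\neg z)$ and $2\ell(z)=1+\chi(z)-\chi(\neg z)$. So $\ell$ and $\chi$ give the same spaces $W_V$, and symmetric logic admits updating. It falls in the positive case of Theorem~\ref{thm:main}, in agreement with~\cite{ggw1}.

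When the designated values form a filter, the inequalities take a familiar form. They are the finite-order monotonicity conditions of Choquet~\cite{choquet}.

\begin{corollary}\label{cor:filter}
Let $A$ be finite and lattice-based, and let $D$ be a proper non-empty lattice filter. Let $w$ be the number of maximal elements of $A\setminus D$. Over every $V$, the probability functions of $\langle A,D\rangle$ are axiomatized by (Eq), the bounds $0\leq p(\varphi)\leq1$, and
\[
\sum_{I\subseteq\{1,\ldots,w\}}(-1)^{|I|}\;p\Bigl(\varphi\land\bigwedge_{i\in I}\psi_i\Bigr)\geq0.\tag{$\mathrm{M}_w$}
\]
For each $w\geq2$ there is such a matrix for which $(\mathrm M_w)$ cannot be replaced by $(\mathrm M_{w-1})$.
\end{corollary}

\begin{proof}
Since $\land$ is a conjunction, the matrix admits updating. Given (Eq), the left side of $(\mathrm M_w)$ is $\Lambda(\mathbf 1_Y)$, where $Y$ is the set on which $\varphi$ is designated and no $\psi_i$ is. Soundness follows.

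For completeness we verify the hypothesis of Lemma~\ref{lem:measure}. Write the cell of $a$ as in~\eqref{eq:cell}, with $\Phi$ finite and non-empty. Let $\varphi$ be the meet of the members of $\Phi$ designated at $a$. For each maximal $z\in A\setminus D$, let $\psi_z$ be the join of the members whose value at $a$ is at most $z$. Empty meets and joins are omitted. The cell is the set on which $\varphi$ is designated and no $\psi_z$ is.

If formulas of both kinds occur, apply $(\mathrm M_w)$, with repetitions if necessary. If there is no $\psi_z$, use $p(\varphi)\geq0$. If there is no $\varphi$, put $\theta=\bigvee_z\psi_z$. The cell is then the disjoint union of the set where $\theta$ is not designated and the set where $\theta$ is designated but no $\psi_z$ is. Apply $p(\theta)\leq1$ to the first set and $(\mathrm M_w)$ to the second.

For the last claim, take the lattice $\{0,1\}^w$ with only its top designated and no other connectives. Let $a=(a_1,\ldots,a_w)$, where $a_j$ has its only $0$ in place $j$. Obtain $b^j$ from $a$ by raising $a_j$ to the top. The variable $x_j$ separates $a$ from $b^j$. A formula designated at $a$ is designated at every $b^j$. A formula not designated at $a$ has a $0$ in some place $i$, and it keeps this $0$ at every $b^j$ with $j\neq i$.

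Consequently, consider any set defined by requiring some formulas to be designated and at most $w-1$ formulas to be undesignated. If it contains $a$, it also contains the cell of some $b^j$. So it has non-negative mass under the signed measure~\eqref{eq:nu}. Hence $p_\nu$ satisfies (Eq), the bounds and $(\mathrm M_{w-1})$. As in Proposition~\ref{prop:neg}, it is not a probability function.
\end{proof}

For \letkp\ we have $w=1$. The only inequalities needed are then the bounds and $p(\varphi\land\psi)\leq p(\varphi)$.

\begin{example}\textbf{[Belief without conflict]}
Consider $\mathbf 4$ with $D=\{\vt\}$, and the $\{\land,\lor,\neg,\circ\}$-reduct of $\mathbf 6$ with $D=\{\vT,\vt\}$. The probability functions are, respectively, the pure belief $b_\varphi$ of~\cite{kmr} and the sum $b^\circ_\varphi+b_\varphi$ of~\cite{bch}. Corollary~\ref{cor:filter} axiomatizes each of them on its own, with $w=2$.

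Additivity~\eqref{eq:add} is unsound here, since $\vb\lor\vn=\vt$. In fact no disjunction $t$ is definable. On $\mathbf 4^2$, every binary term is either constant or a $\sqsubseteq$-monotone map into $\mathbf 4$. A disjunction would thus satisfy $\vt=t(\vt,\vn)\sqsubseteq t(\vb,\vn)\sqsubseteq t(\vb,\vt)=\vt$, although neither $\vb$ nor $\vn$ is designated.
\end{example}

\subsection{Fragments of \texorpdfstring{\letkp}{LETK+}}

We finally ask which connectives the completeness theorem of~\cite{bch} depends on. One case needs a separate argument. It contrasts with the completeness theorem of~\cite{kmr} for four-dimensional probabilities in the same signature.

\begin{proposition}\label{prop:dm}
Let $\M$ be the $\{\land,\lor,\neg\}$-reduct of $\mathbf 6$ with the load $\ell^6$. For every $k\geq1$, some $k$-coherent function on $\For_{2k+1}$ is not a probability function.
\end{proposition}

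\begin{proof}
This reduct has two homomorphisms $h$ and $\kappa$. The first maps onto $\mathbf 4$, sending $\vT$ to $\vt$ and $\vF$ to $\vf$. The second collapses $\mathbf 4$ to a single point. Each coordinate of $\ell^6(z)$ is the sum of a function of $h(z)$ and a function of $\kappa(z)$. For example, the indicator of $z=\vt$ is that of $h(z)=\vt$ minus that of $\kappa(z)=\kappa(\vT)$.

Let $m=2k+1$. For $1\leq j\leq m$ and $z\in\mathbf 6$, put
\[
a_j^z=(\vb,\ldots,\vb,z,\vn,\ldots,\vn),\qquad c_j=(\vt,\ldots,\vt,\vT,\vt,\ldots,\vt),\qquad c=(\vt,\ldots,\vt),
\]
with $z$ and $\vT$ in position $j$. The measures $\delta_{c_j}+\delta_{a_j^\vt}$ and $\delta_c+\delta_{a_j^\vT}$ have the same image under $h$ and the same image under $\kappa$. Hence they give the same integral to every $\ell^6(\varphi(\cdot))$. Define
\[
\nu=\frac1{2m-1}\Bigl(\sum_{j=1}^m\bigl(\delta_{a_j^\vn}+\delta_{c_j}\bigr)-\delta_c\Bigr).
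\]
Along the chain $a_1^\vn\sqsubseteq a_1^\vt\sqsubseteq a_2^\vn\sqsubseteq\cdots\sqsubseteq a_m^\vt$, each formula changes its value at most twice. Given $k$ formulas, there is therefore some $j$ such that each of them has the same value at $a_j^\vn$ and at $a_j^\vt$. For these formulas we may replace $\delta_{a_j^\vn}+\delta_{c_j}-\delta_c$ by $\delta_{a_j^\vT}$. This turns $\nu$ into a model, so $p_\nu$ is $k$-coherent.

Suppose that $p_\nu=p_\mu$ for a model $\mu$. The set $\{\vb,\vn\}^m$ is defined by the equations $\ell^1(x_i)=\ell^1(\neg x_i)$. Its characteristic function lies in $W_m$, by Proposition~\ref{prop:upd} applied to $\ell^1$, which is a linear function of $\ell^6$. The characteristic function of the set where $x_1\lor\cdots\lor x_m$ takes the value $\vT$ also lies in $W_m$. These two sets are disjoint. Each has mass $m/(2m-1)>1/2$ under $\nu$, and hence under $\mu$, which is impossible.
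\end{proof}

\begin{obs}\label{obs:hyp}
Without the hypothesis on updating, neither implication between items 1 and 3 of Theorem~\ref{thm:main} holds. The matrix of Proposition~\ref{prop:dm} has finite index by Lemma~\ref{lem:convex}, but its probabilities are not finitely axiomatizable. On the other hand, the two-valued matrix with no connectives has $\iota_m=m$, and its probabilities are axiomatized by $0\leq p(\varphi)\leq1$.
\end{obs}

\begin{corollary}\label{cor:frag}
Let $\Theta\subseteq\{\land,\lor,\to,\neg,\circ\}$ contain a binary connective, and let $\mathbf 6_\Theta$ be the $\Theta$-reduct of $\mathbf 6$.
\begin{enumerate}
\item $\langle\mathbf 6_\Theta,\ell^1\rangle$ has finitely axiomatizable probabilities if and only if $\neg\in\Theta$, or $\Theta$ contains $\land$ and one of $\lor,\to$.
\item Suppose that $\neg\in\Theta$. Then $\langle\mathbf 6_\Theta,\ell^6\rangle$ has finitely axiomatizable probabilities if and only if ${\circ}\in\Theta$, or $\Theta$ contains $\to$ and one of $\land,\lor$.
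\item If $\neg,{\circ}\in\Theta$, then $\langle\mathbf 6_\Theta,\ell^3\rangle$ has finitely axiomatizable probabilities.
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, all these matrices admit updating by Observation~\ref{obs:conj}. The term $(y_1\to y_2)\to y_2$ is a disjunction, and $y_1\otimes y_2=\neg(y_1\to\neg y_2)$ is a conjunction. Together with the De Morgan laws, this provides a conjunction and a disjunction in each of the listed cases. The index is then at most $2$: in an isolating set, conjoin the designated formulas and disjoin the others.

In the remaining cases, $\Theta\subseteq\{\land,\circ\}$ or $\Theta\subseteq\{\lor,\to,\circ\}$. Restrict the terms to the subalgebra $\{\vT,\vF\}$. In the first case, each term is constantly $\vT$ or a meet of metavariables, so (C1) fails for $s=u=\vF$ and $c=\vT$. In the second case, each term lies above one of its metavariables, so (C1) fails for $s=u=\vT$ and $c=\vF$.

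For items 2 and 3, suppose first that $\neg,{\circ}\in\Theta$. The coordinates of $\ell^3(z)$ and $\ell^6(z)$ are polynomials in $\ell^1(z)$, $\ell^1(\neg z)$ and $\ell^1({\circ}z)$. Conversely, $\ell^1$ is a linear function of each of these loads. So the three loads give the same spaces $W_V$, and all of them admit updating. The $\ell^1$-profile determines the assignment, so a set that isolates for $\ell^1$ also isolates for $\ell^3$ and $\ell^6$. Theorem~\ref{thm:main} applies.

Suppose next that $\neg,{\to}\in\Theta$. Let $\tau$ be the characteristic function of $\{\vT\}$. The functions $1$, $\ell^1(z)$, $\ell^1(\neg z)$, $\ell^1(z\otimes\neg z)$, $\tau(z)$ and $\tau(\neg z)$ span all real functions on $\mathbf 6$. Moreover,
\[
\ell^1(z)\ell^1(z')=\ell^1(z\otimes z'),\qquad
\ell^1(z)\tau(z')=\tau(z\otimes z'),\qquad
\tau(z)\tau(z')=\tau(z)+\tau(z')-\tau(\neg z\to z').
\]
Hence $\langle\mathbf 6_\Theta,\ell^6\rangle$ admits updating. If $\Theta$ contains $\land$ or $\lor$, its index is finite by Lemma~\ref{lem:convex}.

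Now let $\Theta=\{\neg,\to\}$, and restrict the arguments of terms to $\{\vT,\vt\}$. Induction on terms shows two facts. First, the values of a term lie all in $\{\vT,\vt\}$ or all in $\{\vF,\vf\}$. Second, there is a set $I$ of metavariables such that the value lies in $\{\vT,\vF\}$ exactly when some member of $I$ has the value $\vT$. For $s=u=\vT$ and $c=\vt$, condition (C1) would require both $I=\{y_2\}$ and $I=\{y_3\}$. So it fails.

The only case left is $\Theta\subseteq\{\land,\lor,\neg\}$ with $\neg\in\Theta$. Both lattice operations are then definable, and Proposition~\ref{prop:dm} and Observation~\ref{obs:coh} apply.
\end{proof}

\section{Final Remarks}\label{sec:final}

We have characterized, among the finite loaded matrices that admit updating, those that have a completeness theorem of the kind proved for \letkp\ in~\cite{bch}. In this class the linear equations between probabilities always have a finite basis. The only possible obstruction is positivity, and it is governed by (C1) and (C2). It also follows that, in this class, side conditions on derivability and non-linear axioms are dispensable: if some axioms of bounded size are complete, so are finitely many linear schemas.

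Two questions remain open. The first concerns matrices that do not admit updating. Observation~\ref{obs:hyp} shows that they require a different criterion, and we do not know whether finite axiomatizability is decidable for them. The second concerns size. Only the decision procedure runs in polynomial time, and the schemas produced by our construction are very large. It would be useful to know whether a finite index is always bounded by a polynomial in the number of truth-values, and whether (Eq) can be replaced by a short list of equations for lattice-based matrices.

\end{document}
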